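# Support vector machines and Cover's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's theorem counts the labelings of $m$ points in general position in $\mathbb R^n$ that a hyperplane can separate. We show that the same count governs support vector machines (SVMs), with the number of support vectors in the role of the dimension. For any $m$ points, in any dimension and with any kernel, at most $2\sum_{j=1}^{k-1}\binom{m-1}{j}$ labelings have a hard-margin SVM with at most $k$ support vectors. This bound is attained for all $k$ at once. Adams, Farnell, and Story asked which Radon configurations of support vectors are likely. We answer this for a uniformly random separable labeling of an arbitrary point set in strong general position. When $m\ge 3(n+1)$, typically (a) there are $n+1-O(1)$ support vectors, and (b) the two classes share them equally up to $O(\sqrt{n\log m})$. When $n$ is fixed and $m\to\infty$, (c) we determine all possible limiting frequencies of Radon configurations. Finally, for independent noisy labels and at every sample size, the support vectors of a hard-margin, soft-margin, or multiclass SVM stochastically dominate the errors of the Bayes classifier.

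## 1. Introduction

A hard-margin support vector machine (SVM) places the widest possible empty slab between two classes of points in $\mathbb R^n$. The points on the boundary of the slab are the *support vectors*. Adams, Farnell, and Story [1] showed that these project to a Radon configuration in the separating hyperplane. For generic data they proved that $a$ positive and $b$ negative support vectors can occur exactly when $a,b\ge1$ and $a+b\le n+1$. They then asked which configurations are likely, and in which random model the question should be posed [1, Question 7.5].

Cover's theorem suggests a model that assumes no distribution for the points. Fix the points, and choose uniformly among the labelings that a hyperplane can separate. Cover showed that the number of these labelings is the same for all sets of $m$ points in general position in $\mathbb R^n$. Support vectors depend on distances and angles, so one might expect no comparable statement about them.

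In this paper, we prove a counting theorem for support vectors that is free of both the point set and the dimension. The labelings with at most $k$ support vectors are never more numerous than the separable labelings of $m$ generic points in $\mathbb R^{k-1}$ (Theorem 4.3), and equality can hold for every $k$ simultaneously (Theorem 4.4). A weighted form of the argument shows that under independent label noise, the set of support vectors is stochastically larger than the set of Bayes errors (Theorem 4.6). This also covers soft margins, the subject of [1, Question 7.3].

We then turn to Radon configurations. For every point set in strong general position, a random separable labeling has exactly $n+1$ support vectors with probability at least $1-n/(m-n)$ (Corollary 5.1). If $m\ge3(n+1)$ and $\log m=o(n)$, then each class typically supplies about half of them (Theorem 5.4). For fixed $n$ and very large $m$ this balance can fail completely. In that regime we classify the limiting frequencies of all configurations, including the rare ones, and find that the counting theorem is the only obstruction (Theorem 6.1).

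## 2. Background on support vector machines

### 2.1. Preliminaries

Write $[m]=\{1,\dots,m\}$, and let $X=\{x_1,\dots,x_m\}\subset\mathbb R^n$. Finitely many points of a Hilbert space span a Euclidean space, so kernel SVMs are included. A labeling $y\in\{\pm1\}^m$ is *separable* if it is non-constant and some affine function $f$ has $y_if(x_i)>0$ for all $i$. Its SVM is the unique function $f_y(x)=\langle w,x\rangle+w_0$ that minimizes $\|w\|^2$ subject to $y_if_y(x_i)\ge1$ for all $i$. The support vectors are indexed by
$$S(y)=\{i: y_if_y(x_i)=1\}.$$
We say $y$ has *type* $(a,b)$ if $a$ support vectors are positive and $b$ are negative. Always $a,b\ge1$ and $S(-y)=S(y)$.

### 2.2. Radon configurations

The set $X$ is in *general position* if any $n+1$ or fewer of its points are affinely independent. Following [1, Definition 5.1 and Theorem 5.2], it is in *strong general position* if, in addition, the following hold for all distinct $u_0,\dots,u_k,v_0,\dots,v_\ell\in X$ with $k+\ell\le n$.

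- The vectors $u_i-u_0$ and $v_j-v_0$, for $i,j\ge1$, are linearly independent.
- If the affine spans of the $u_i$ and of the $v_j$ are disjoint, and $h$ is the shortest vector between them, then the hyperplane through the $u_i$ normal to $h$ contains no other point of $X$.

**Theorem 2.1** ([1, Theorems 4.2, 5.3, 5.5–5.7]).

1. *Suppose two distinct parallel hyperplanes $H_+$ and $H_-$ both meet $X$, no point of $X$ lies strictly between them, and $y$ labels the points by their side. These hyperplanes bound the SVM slab of $y$ if and only if there are points $r_\pm\in\operatorname{conv}(X\cap H_\pm)$ with $r_+-r_-$ normal to $H_\pm$.*
2. *Strong general position holds on an open dense set of configurations.*
3. *In strong general position, every separable labeling has at most $n+1$ support vectors.*
4. *In strong general position, a sufficiently small perturbation of $X$ does not change $S(y)$.*

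Part 4 also holds for perturbations into a larger Euclidean space. Indeed, it is deduced from [1, Theorem 5.5], whose hypotheses do not depend on the ambient space.

### 2.3. Soft margins and several classes

Some of our results hold for any *convex classifier*, by which we mean the following. Labels come from a finite set, and the classifier minimizes
$$J_y(\theta)=\Omega(\theta)+\sum_{i=1}^m\ell_i(\theta,y_i)$$
over a normed space. Here $\Omega$ is real-valued and convex, and each $\ell_i(\cdot,c)$ is convex and lower semicontinuous with values in $[0,\infty]$. For each $\theta$ and $i$, at most one label $c$ has $\ell_i(\theta,c)=0$. We assume that the minimum is attained unless $J_y\equiv\infty$.

We put $i\notin S(y)$ exactly when $\ell_i(\cdot,y_i)$ vanishes on a neighborhood of every minimizer. If $J_y\equiv\infty$, we put $S(y)=[m]$. For hard margins and separable $y$, this agrees with Section 2.1. For the hinge loss or its square, $i\in S(y)$ means that $y_if(x_i)\le1$ for some optimal $f$. Multiclass hinge losses are covered as well.

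### 2.4. Earlier work on the number of support vectors

Precise results have mostly concerned special distributions. Dietrich, Opper, and Sompolinsky [8] studied support vectors by methods of statistical mechanics. Bürgisser, Cucker, and Lotz [3] computed the law of the margin for uniform points on a sphere, as a sum over the number of active points. Hsu, Muthukumar, and Xu [9] and Ardeshir, Sanford, and Hsu [2] determined when independent features make every point a support vector.

For independent, identically distributed samples with Bayes risk $R$, the leave-one-out bound [12] gives at least $mR$ support vectors in expectation, and the compression bounds of Campi and Garatti [4] yield tail estimates. Steinwart [11] proved asymptotic lower bounds for universal kernels and slowly decreasing regularization, reaching the fraction $2R$ for the hinge loss. These results average over the points. Ours hold for each fixed point set.

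## 3. Background on Cover's theorem

Since we exclude the two constant labelings, Cover's count takes the following form.

**Theorem 3.1** (Cover [7]). *A set of $m$ points in general position in $\mathbb R^n$ has exactly*
$$C(m,n)=2\sum_{j=1}^{n}\binom{m-1}{j}$$
*separable labelings.*

We will use the following abstraction.

**Definition 3.2.** A family $Y$ of labelings, with a set $S(y)\subseteq[m]$ and a value $v(y)\in\mathbb R\cup\{\infty\}$ for each $y\in Y$, is *ranked* if $v(y')>v(y)$ whenever $y'\in Y\setminus\{y\}$ agrees with $y$ on $S(y)$.

Subfamilies of ranked families are ranked. In learning theory this structure is known as a teaching plan. Samei, Semukhin, Yang, and Zilles [10] used linear independence of polynomials to show that a binary ranked family with all $|S(y)|\le k$ has at most $\sum_{j\le k}\binom mj$ members. Lemma 4.2 and Theorem 4.6 below adapt their argument. For fixed $k$ their bound has order $m^k$, whereas the correct order for SVMs is $m^{k-1}$. This extra factor of $m$ is needed throughout Sections 5.1 and 6.

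## 4. Cover's theorem and SVMs

### 4.1. The counting theorem

**Lemma 4.1.** *For a convex classifier, the family of all labelings is ranked by $v(y)=\min J_y$.*

*Proof.* Fix $y$. If $v(y)=\infty$, then $S(y)=[m]$ and there is nothing to prove. Otherwise set
$$J^S=\Omega+\sum_{i\in S(y)}\ell_i(\cdot,y_i),$$
and let $\Theta$ and $\Theta^S$ be the sets of minimizers of $J_y$ and $J^S$. The two functions agree near each point of $\Theta$. By convexity, $\Theta\subseteq\Theta^S$ and $\min J^S=v(y)$. Moreover, $\Theta$ is open in $\Theta^S$. It is also closed in $\Theta^S$, being the subset on which the omitted losses vanish. Since $\Theta^S$ is convex, $\Theta=\Theta^S$.

Suppose $y'$ agrees with $y$ on $S(y)$ and $v(y')\le v(y)$. A minimizer $\theta$ of $J_{y'}$ satisfies
$$v(y)\le J^S(\theta)\le J_{y'}(\theta)\le v(y).$$
Hence $\theta\in\Theta$, and $\ell_i(\theta,y_i')=0=\ell_i(\theta,y_i)$ for every $i\notin S(y)$. This forces $y'=y$. ∎

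Call a ranked family $Y\subseteq\{\pm1\}^m$ *symmetric* if $Y=-Y$, $S(-y)=S(y)\ne\emptyset$, and $v(-y)=v(y)$.

**Lemma 4.2.** *Let $Y$ be a symmetric ranked family, and fix a parity. Then $|Y|$ is at most twice the number of sets $T\subseteq[m]$ whose size has that parity and which lie in $S(y)$ for some $y\in Y$.*

*Proof.* Let $\sigma=1$ for even parity and $\sigma=-1$ for odd parity. Define
$$g_y(z)=\prod_{i\in S(y)}(1+y_iz_i)+\sigma\prod_{i\in S(y)}(1-y_iz_i)
=2\sum_{\substack{T\subseteq S(y)\\(-1)^{|T|}=\sigma}}\ \prod_{i\in T}y_iz_i .$$
Then $g_y(y)\neq0$. If $y'\in Y$ and $g_y(y')\ne0$, then $y'$ or $-y'$ agrees with $y$ on $S(y)$. In that case $y'=\pm y$ or $v(y')>v(y)$.

Choose one labeling from each pair $\pm y$, and order these by $v$. The matrix $(g_y(y'))$ is triangular with non-zero diagonal. So we have $|Y|/2$ linearly independent polynomials, all in the span of the monomials indexed by the sets $T$ in the statement. ∎

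**Theorem 4.3.** *Let $X$ be any set of $m$ points in a Hilbert space, and let $k\ge2$. The number of separable labelings with at most $k$ support vectors is at most*
$$C(m,k-1)=2\sum_{j=1}^{k-1}\binom{m-1}{j}.$$

*Proof.* By Lemma 4.1 these labelings form a symmetric ranked family, with $v(y)=\|w\|^2>0$. Adjoin the two constant labelings, and give them $v=0$ and $S=\{1\}$. The family is still ranked, because a separable labeling $y$ takes both signs on $S(y)$.

Apply Lemma 4.2 with the parity of $k-1$. By Pascal's rule, the enlarged family has at most
$$2\left[\binom m{k-1}+\binom m{k-3}+\cdots\right]=2\sum_{j=0}^{k-1}\binom{m-1}j$$
members. Now remove the two constant labelings. ∎

The theorem remains true if only points with non-zero Lagrange multipliers are counted as support vectors, using the same multipliers for $y$ and $-y$. The SVM of those points alone is again $f_y$, and its uniqueness gives the ranking property.

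### 4.2. Sharpness

**Theorem 4.4.** *For all $m>n\ge1$ there is a set of $m$ points in strong general position in $\mathbb R^n$ for which exactly $2\binom{m-1}{k-1}$ separable labelings have $k$ support vectors, for every $2\le k\le n+1$.*

*Proof.* We use induction on $n$. For $n=1$, any $m$ distinct points will do.

Given such a set in $\mathbb R^{n-1}\subset\mathbb R^n$, perturb it slightly into strong general position in $\mathbb R^n$. By Theorem 2.1, the labelings that were separable keep their support vectors. There are $C(m,n-1)$ of them, each with at most $n$ support vectors. By Theorem 4.3, no other labeling has so few. The remaining $2\binom{m-1}n$ separable labelings therefore have exactly $n+1$. ∎

**Example 4.5.** Let $x_m=0$, and let $x_1,\dots,x_{m-1}$ be linearly independent with pairwise negative inner products. Let $y$ be non-constant with $y_m=-1$. Write $A=\{i:y_i=1\}$, and let $h$ be the point of $\operatorname{conv}\{x_i:i\in A\}$ nearest to $0$. Then $\langle h,x_i\rangle\ge\|h\|^2>0$ for $i\in A$. On the other hand, every non-zero $x_j$ that has weight zero in $h$ satisfies $\langle h,x_j\rangle<0$. So every $i\in A$ has positive weight, and $S(y)=A\cup\{m\}$.

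This set also attains the bound in Theorem 4.3. In each of its separable labelings, one class has a single support vector.

### 4.3. Noisy labels

A family of subsets of $[m]$ is a *down-set* if it is closed under taking subsets.

**Theorem 4.6.** *Consider a convex classifier whose labels $y_1,\dots,y_m$ are independent random variables. Put $e_i=1-\max_c\mathbb P(y_i=c)$, and let $E\subseteq[m]$ contain each $i$ independently with probability $e_i$. Then for every down-set $\mathcal D$,*
$$\mathbb P(S(y)\in\mathcal D)\le\mathbb P(E\in\mathcal D).$$

*Proof.* By continuity we may assume $\mathbb P(y_i=c)=N_{i,c}/N$ with integers $N_{i,c}$ and $N$. Let
$$\Gamma_i=\{(c,t):1\le t\le N_{i,c}\},\qquad\Gamma=\Gamma_1\times\dots\times\Gamma_m,$$
where $t$ is an integer. For a uniform element $(y,t)\in\Gamma$, the labeling $y$ has the given law. Define functions on $\Gamma$ by
$$g_{y,t}(y',t')=\prod_{i\in[m]}\mathbf 1[t'_i=t_i]\prod_{i\in S(y)}\mathbf 1[y_i'=y_i].$$
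We have $g_{y,t}(y,t)=1$. By Lemma 4.1, every other point $(y',t')$ at which $g_{y,t}$ is non-zero has $v(y')>v(y)$. So these functions are linearly independent.

Let $U_i\subseteq\mathbb R^{\Gamma_i}$ be the space of functions that depend only on $t$. Its dimension is $\max_cN_{i,c}=N(1-e_i)$. Choose a complement $W_i$, which has dimension $Ne_i$. Then $\mathbb R^\Gamma=\bigoplus_{T\subseteq[m]}V_T$, where
$$V_T=\bigotimes_{i\in T}W_i\otimes\bigotimes_{i\notin T}U_i,\qquad \dim V_T=N^m\,\mathbb P(E=T).$$
For $i\notin S(y)$, the $i$-th factor of $g_{y,t}$ lies in $U_i$. Hence $g_{y,t}\in\bigoplus_{T\subseteq S(y)}V_T$. The $N^m\,\mathbb P(S(y)\in\mathcal D)$ functions with $S(y)\in\mathcal D$ therefore lie in a space of dimension $N^m\,\mathbb P(E\in\mathcal D)$. ∎

The set $E$ has the law of the set of points that the Bayes classifier gets wrong. For $m$ independent samples from a distribution with Bayes risk $R$, conditioning on the unlabeled points gives
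$$\mathbb P(|S(y)|\le k)\le\sum_{j\le k}\binom mjR^j(1-R)^{m-j}.$$
This holds for every kernel and every amount of regularization, even if these are chosen after seeing the unlabeled points.

There is little room for improvement. In Example 4.5, let $y_m=-1$ always, and let $y_i=1$ with probability $e_i\le1/2$ for $i<m$. Unless $y$ is constant, the support vectors are exactly the Bayes errors together with $x_m$.

## 5. The typical Radon configuration

In this section $y$ is a uniformly random separable labeling of a fixed set $X\subset\mathbb R^n$ with $m>n$ points.

### 5.1. The number of support vectors

**Corollary 5.1.** *If $X$ is in general position, then $|S(y)|-1$ stochastically dominates a $\operatorname{Binomial}(m-1,\frac12)$ variable conditioned to lie in $\{1,\dots,n\}$. For the sets in Theorem 4.4, the two laws are equal. In particular, for integers $t\ge1$,*
$$\mathbb P\big(|S(y)|\le n+1-t\big)\le\left(\frac n{m-n}\right)^t .$$

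*Proof.* For the first two claims, divide the counts in Theorems 4.3 and 4.4 by $C(m,n)$. For the last, use $\binom{m-1}{j}\le\frac n{m-n}\binom{m-1}{j+1}$ for $j<n$. ∎

A strictly positive definite kernel makes distinct points affinely independent, so we may take $n=m-1$. With any such kernel, the probability of having at most $\frac{m+1}2-t$ support vectors is at most $e^{-2t^2/(m-1)}$.

### 5.2. The split between the classes

Example 4.5 shows that the ranking property alone cannot force the classes to share the support vectors. We need to use that $m$ is large compared with the dimension. The first lemma is a biased form of the random sampling method of Clarkson and Shor [6]. The second uses reversal of a linear objective, as in the approaches to the Upper Bound Theorem by Clarkson [5] and by Wagner and Welzl [13].

A *marked labeling* is a pair $(y,A)$ with $y\in\{\pm1\}^m$ and $\emptyset\neq A\subsetneq[m]$. Write $\alpha$ for the mean of $y$ on $A$, and $\beta$ for its mean off $A$. The *box* of $(y,A)$ is
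$$\{z\in\{-1,0,1\}^m:\ z_i=y_i\text{ for }i\in A,\ \ z_i\in\{0,y_i\}\text{ for }i\notin A\}.$$

**Lemma 5.2.** *Let $1\le k\le m/2$ and $0\le s\le1$. In a family of marked labelings with disjoint boxes, the number with $|A|=k$ and $|\alpha+\beta|\ge s$ is at most*
$$2(m+1)\binom mk e^{-ks^2/8}.$$

*Proof.* Put $\rho=k/m$, $t=s/4$, and $t'=tk/(m-k)\le t$. Choose the coordinates of $z$ independently, with $\mathbb P(z_i=\pm1)=\rho(1\pm t)$ and $\mathbb P(z_i=0)=1-2\rho$. If $|A|=k$, the box of $(y,A)$ has probability
$$\rho^k(1-\rho)^{m-k}\prod_{i\in A}(1+ty_i)\prod_{i\notin A}(1+t'y_i).$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the two products together are at least $\exp\big(kt(\alpha+\beta)-2kt^2\big)$. When $\alpha+\beta\ge s$, this is at least $e^{ks^2/8}$.

Also $\binom mk\rho^k(1-\rho)^{m-k}\ge1/(m+1)$, because $k$ is a mode of $\operatorname{Binomial}(m,\rho)$. The probabilities of the boxes sum to at most one, so the members with $\alpha+\beta\ge s$ number at most half the stated bound. Reversing all signs handles $\alpha+\beta\le-s$. ∎

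Let $\bar y$ denote the mean of all $m$ labels.

**Lemma 5.3.** *Let $X$ be in general position, with $m\ge2n$, and let $0\le s\le1$. The number of separable labelings with $|\bar y|\ge s$ is at most*
$$8(m+1)\sum_{j=1}^n\binom mje^{-js^2/8}.$$

*Proof.* Choose linear coordinates $x^1,\dots,x^n$ generically, so that the projection of $X$ to the first $j$ coordinates is in general position for each $j$. For $\theta\in\mathbb R^j$, set
$$F_\theta(x)=x^j+\theta_0+\theta_1x^1+\dots+\theta_{j-1}x^{j-1}.$$
Let $Y_j$ consist of the labelings that are strictly realized by some $F_\theta$, but by no affine function of the first $j-1$ coordinates. Every separable labeling or its negative lies in some $Y_j$.

For $y\in Y_j$, the polyhedron
$$Q_y=\{\theta:y_iF_\theta(x_i)\ge0\text{ for all }i\}$$
is bounded. Otherwise, some non-zero affine function $g$ of the first $j-1$ coordinates would satisfy $y_ig(x_i)\ge0$ for all $i$. It would vanish on at most $j-1$ points, with affinely independent projections. A small perturbation of $g$ would then realize $y$ strictly, which is impossible.

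Fix a linear functional $\psi$ that has a unique minimizer $\theta_y$ on each $Q_y$. Let $A(y)=\{i:F_{\theta_y}(x_i)=0\}$. By general position, $|A(y)|=j$. The point $\theta_y$ is also the unique minimizer of $\psi$ on the cone cut out by the constraints in $A(y)$, since that cone coincides with $Q_y$ near $\theta_y$.

Suppose $z$ lies in the box of $(y,A(y))$. Then $\theta_y$ is the unique minimizer of $\psi$ subject to $z_iF_\theta(x_i)\ge0$ for all $i$. Thus $z$ determines $\theta_y$, hence $A(y)$ and the labels off $A(y)$. It also gives the labels on $A(y)$. So these boxes are disjoint.

Now let $y^*$ be $y$ with its labels on $A(y)$ reversed. This reflects the cone through $\theta_y$. For $z$ in the box of $(y^*,A(y))$, the point $\theta_y$ is therefore the unique *maximizer* of $\psi$ subject to the constraints given by $z$. These boxes are disjoint as well.

If $(y,A(y))$ has means $(\alpha,\beta)$, then $(y^*,A(y))$ has means $(-\alpha,\beta)$, and
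$$|\bar y|\le|\alpha|+|\beta|=\max\big(|\alpha+\beta|,|-\alpha+\beta|\big).$$
Apply Lemma 5.2 to both families, double the result to include negatives, and sum over $j$. ∎

**Theorem 5.4.** *Let $X\subset\mathbb R^n$ be any set of $m\ge3(n+1)$ points in strong general position. The type $(a,b)$ of a uniformly random separable labeling satisfies, for all $\lambda>0$,*
$$\mathbb P\big(|a-b|\ge\lambda\big)\le7m^2\exp\left(-\frac{\lambda^2}{200(n+1)}\right).$$

*Proof.* We may assume $\lambda\le n+1$. Put $s=\lambda/(5(n+1))$, and mark each separable labeling by $A=S(y)$. The boxes are disjoint: a common element would make two labelings agree on both of their support sets, contradicting Lemma 4.1.

Let $k=|S(y)|\le n+1$ and $\rho=k/m\le1/3$. Since $\bar y=\rho\alpha+(1-\rho)\beta$, we have
$$(1-2\rho)\alpha=(1-\rho)(\alpha+\beta)-\bar y .$$
If $|\alpha+\beta|<s$ and $|\bar y|<s$, then $|\alpha|<5s$, and so $|a-b|=k|\alpha|<\lambda$. By Lemmas 5.2 and 5.3, the number of labelings with $|a-b|\ge\lambda$ is at most
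$$10(m+1)\sum_{k=1}^{n+1}\binom mke^{-ks^2/8}\le\frac{70}3(m+1)\binom m{n+1}e^{-(n+1)s^2/8}.$$
Here we used that each term is at most $\frac12e^{1/8}<\frac47$ times the next.

There are at least $2\binom{m-1}n=\frac{2(n+1)}m\binom m{n+1}$ separable labelings. The result follows from $\frac{35m(m+1)}{3(n+1)}\le7m^2$. ∎

Together, Corollary 5.1 and Theorem 5.4 give a law of large numbers that is uniform over point sets. If $n\to\infty$ with $m\ge3(n+1)$ and $\log m=o(n)$, then $a/n$ and $b/n$ both tend to $1/2$ in probability.

## 6. The possible frequencies of Radon configurations

We now fix $n$ and let $m$ grow. For $a,b\ge1$ with $a+b\le n+1$, define
$$\varphi_{a,b}(X)=\frac{\#\{\text{separable labelings of type }(a,b)\}}{2\binom m{a+b-1}}.$$
When $a+b=n+1$, this is asymptotically the probability of type $(a,b)$. For smaller $a+b$, it measures a rare type on the scale given by Theorem 4.3.

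**Theorem 6.1.** *An array $(\varphi_{a,b})$ is the limit of $(\varphi_{a,b}(X))$ along a sequence of sets $X\subset\mathbb R^n$ in strong general position with $|X|\to\infty$ if and only if*
$$\varphi_{a,b}=\varphi_{b,a}\ge0,\qquad\sum_{a+b=k}\varphi_{a,b}\le1\quad(2\le k\le n),\qquad\sum_{a+b=n+1}\varphi_{a,b}=1 .$$

For instance, there are point sets for which almost every separable labeling has one support vector in one class and $n$ in the other. So the dependence on $m$ in Theorem 5.4 cannot be removed.

We will build $X$ from $N$ tiny clusters. For each set $T$ of at most $n$ clusters, we give those clusters a fine structure that is seen only by hyperplanes through all of $T$. This lets us prescribe the support vectors for each $T$ separately.

### 6.1. The construction

Let $N>n$ and $L=2^N+1$. Below, $T$ and $T'$ range over the non-empty subsets of $[N]$ with at most $n$ elements. Each $T$ is declared either *blocked*, or *open* with a type $(a,b)$ satisfying $a+b=|T|+1$. Sets of size $n$ are always open.

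Take $p_1,\dots,p_N\in\mathbb R^n$ in strong general position, and let $D_T=\operatorname{span}\{p_i-p_l:i,l\in T\}$. Then $p_l-p_{l'}\notin D_T$ whenever $l\notin T$ and $l'\neq l$. We make three choices.

*Directions.* Starting with the largest sets, choose a unit vector $u_T\in D_T^\perp$ that is orthogonal to none of these vectors $p_l-p_{l'}$, and to no $u_{T'}$ with $T'\supsetneq T$. This is possible because such a $u_{T'}$ lies in $D_T^\perp$.

*Shapes.* Choose $q_{T,1},\dots,q_{T,L}\in D_T^\perp$ as follows. If $T$ is open, let $q_{T,s}=su_T$. If $T$ is blocked, then $\dim D_T^\perp\ge2$, and we take the vertices of a generically rotated regular $L$-gon of circumradius one. In both cases,
$$\langle u_{T'},\cdot\rangle\text{ is injective on }\{q_{T,1},\dots,q_{T,L}\}\quad\text{whenever }T'\supseteq T.\tag{6.1}$$

*Drifts.* Let $i_0=\min T$, and choose signs $\sigma_i$ for $i\in T\setminus\{i_0\}$. If $T$ is open of type $(a,b)$, we require that $a-1$ of them are positive and $b-1$ are negative. Set
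$$d_T=-\sum_{i\in T\setminus\{i_0\}}\sigma_ic_i(p_i-p_{i_0})\in D_T$$
with generic $c_i>0$. If $|T|\ge2$ and $T'\not\supseteq T$, then $u_{T'}$ is not orthogonal to $D_T$. So we can arrange that
$$\langle u_{T'},d_T\rangle\ne0\quad\text{whenever }|T|\ge2\text{ and }T'\not\supseteq T.\tag{6.2}$$
We remain free to multiply $d_T$ by a positive number.

Given numbers $\eta_T>0$, define
$$G_T=\{s\,d_T+\eta_Tq_{T,s}:s\in[L]\},\qquad Z_i=\sum_{T\ni i}iG_T,$$
where $iG_T$ is $G_T$ scaled by the factor $i$, and the sum is a Minkowski sum.

**Lemma 6.2.** *The numbers $\eta_T$ and the lengths of the $d_T$ can be chosen so that all $Z_i$ have the same size $M\ge L$ and the following holds whenever $i\in T$. The set $Z_i$ is a disjoint union of translates of $iG_T$, called $T$-blocks, and points $z,z'$ in different $T$-blocks satisfy*
$$|\langle u_T,z-z'\rangle|>2N\eta_T.\tag{6.3}$$

*Proof.* Start with $Z_i=\{0\}$. Process the sets $T$ in order of increasing size, replacing $Z_i$ by $Z_i+iG_T$ for each $i\in T$. We maintain (6.3) for the sets already processed. We also maintain that $\langle u_{T'},\cdot\rangle$ takes distinct values on the sums making up $Z_i$, for every $T'\ni i$.

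At step $T$, first consider $T'\supseteq T$. The functional $\langle u_{T'},\cdot\rangle$ vanishes on $d_T$. By (6.1), a sufficiently small $\eta_T$ preserves the distinctness of its values, and gives (6.3) for $T$.

Next consider $i\in T\cap T'$ with $T'\not\supseteq T$. This includes every relevant $T'$ that was processed earlier, and it forces $|T|\ge2$. By (6.2), lengthening $d_T$ moves the translates $Z_i+ig$, for $g\in G_T$, arbitrarily far apart in direction $u_{T'}$. This preserves both properties for $T'$.

All sums are distinct, and each $i$ lies in the same number of sets $T$. So the $Z_i$ have equal size. ∎

For small $\varepsilon>0$, take the points $p_i+\varepsilon z$ with $i\in[N]$ and $z\in Z_i$. Move each by at most $\varepsilon^2$ to obtain a set $X$ in strong general position, with $m=NM$ points. The points near $p_i$ form *cluster* $i$, and we use the word "block" for the corresponding subsets of $X$ too. Each limit $\varepsilon\to0$ below involves finitely many choices of points, so one sufficiently small $\varepsilon$ works for all of them.

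### 6.2. Counting the labelings

**Lemma 6.3.** *Let $T$ be open of type $(a,b)$, with $|T|=j$. For small $\varepsilon$, there are at least $(1-1/L)M^j$ labelings of type $(a,b)$, with distinct support sets, whose support vectors meet exactly the clusters in $T$.*

*Proof.* Let $i_0=\min T$. Choose consecutive points $z,z'$ of a $T$-block of $Z_{i_0}$, so that $z'-z=i_0(d_T+\eta_Tu_T)$. Choose any $z_i\in Z_i$ for each $i\in T\setminus\{i_0\}$. There are $(1-1/L)M^j$ choices. Let $\xi,\xi',\xi_i$ be the corresponding points of $X$, and give them the labels $-1,+1,\sigma_i$.

Put $e_i=\xi_i-\xi'$ if $\sigma_i=1$, and $e_i=\xi_i-\xi$ if $\sigma_i=-1$. Let
$$h=\xi'-\xi+\sum_it_ie_i$$
be the projection of $\xi'-\xi$ onto the orthogonal complement of the $e_i$. As $\varepsilon\to0$, the $e_i$ converge to the basis $p_i-p_{i_0}$ of $D_T$. Hence
$$h/\varepsilon\to i_0\eta_Tu_T,\qquad t_i/\varepsilon\to i_0\sigma_ic_i .$$
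For small $\varepsilon$, the points
$$r_+=\xi'+\sum_{\sigma_i=1}t_ie_i,\qquad r_-=\xi-\sum_{\sigma_i=-1}t_ie_i$$
are therefore convex combinations of the chosen positive and negative points, respectively. They satisfy $r_+-r_-=h$.

Let $H_+$ and $H_-$ be the hyperplanes normal to $h$ through $\xi'$ and $\xi$. They contain the chosen points of the corresponding signs, and their distance is $\varepsilon(i_0\eta_T+o(1))$. We check that the closed slab between them contains no other point of $X$.

- A cluster $l\notin T$ avoids the slab because $\langle u_T,p_l-p_{i_0}\rangle\ne0$.
- In $Z_{i_0}$, the points $z$ and $z'$ are consecutive in direction $u_T$, by (6.3).
- For $i\in T\setminus\{i_0\}$, every other point of $Z_i$ differs from $z_i$ in direction $u_T$ by at least $i\eta_T>i_0\eta_T$, while $\xi_i$ lies on the boundary of the slab.

Label the remaining points by their side of the slab. By Theorem 2.1(1), the support vectors are exactly the chosen points. ∎

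**Lemma 6.4.** *Let $1\le j<n$, and let $\omega_j$ be the number of open sets of size $j$. For small $\varepsilon$, the number of labelings with exactly $j+1$ support vectors is at most*
$$2\omega_jM^j+O\big(N^{j-1}M^j+N^jM^j/L\big),$$
*where the implied constant depends only on $n$.*

*Proof.* We divide these labelings into three families, each closed under negation.

*First, suppose no cluster contains support vectors of both signs.* The centers of the clusters involved are affinely independent. So the convex hulls of the positive and negative support vectors stay a positive distance apart as $\varepsilon\to0$. By Theorem 2.1(1), this distance is the width of the slab. The labeling is then constant on each cluster, which leaves at most $2^N\le M$ labelings.

In the remaining cases the support vectors meet at most $j$ clusters.

*Second, suppose they meet exactly the clusters of a blocked set $T$ of size $j$.* One cluster $i\in T$ contains a negative and a positive support vector, corresponding to points $z,z'\in Z_i$. Each other cluster of $T$ contains one support vector. Let $h$ be the shortest vector across the slab. By Theorem 2.1(1), it is the shortest vector between the affine spans of the negative and positive support vectors. As in the previous proof, $h/\varepsilon\to\pi(z'-z)$, where $\pi$ is orthogonal projection onto $D_T^\perp$.

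The points $z$ and $z'$ cannot lie in the same $T$-block. Indeed, $\pi$ maps a block to a regular polygon with an odd number of vertices. The perpendicular bisector of any two vertices passes through a third, and the corresponding point of $X$ would lie inside the slab.

Thus $\|\pi(z'-z)\|>2N\eta_T$ by (6.3). On the other hand, the image under $\pi$ of any $T$-block has diameter at most $2N\eta_T$. It follows that the labeling is constant on every $T$-block.

Treat each of the $jM/L$ blocks in the clusters of $T$ as a single coordinate, and replace $S(y)$ by the set of $j+1$ blocks that it meets. The labelings under consideration still form a symmetric ranked family. Lemma 4.2, with the parity of $j$, bounds their number by $2(jM/L+1)^j=O(M^j/L)$. There are at most $N^j$ choices of $T$.

*Third, suppose they meet fewer than $j$ clusters, or exactly the clusters of an open set of size $j$.* Apply Lemma 4.2 with the parity of $j$ to this whole family. The subsets of $X$ that it counts have at most $j$ points. Those meeting fewer than $j$ clusters number $O(N^{j-1}M^j)$. The others have one point in each cluster of an open set, and number at most $\omega_jM^j$. ∎

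*Proof of Theorem 6.1.* Symmetry follows from $S(-y)=S(y)$, and the inequalities follow from Theorem 4.3. By Theorems 3.1, 4.3, and 2.1(3), the number of labelings with exactly $n+1$ support vectors is $2\binom mn+O(m^{n-1})$. This gives the equation, so the conditions are necessary.

Conversely, suppose the array satisfies them. For each $j\le n$ and each $(a,b)$ with $a+b=j+1$, declare a fraction $\varphi_{a,b}+o(1)$ of the $j$-subsets of $[N]$ to be open of type $(a,b)$. Block the rest. The equation allows us to make every $n$-subset open. Construct $X$ as above and let $N\to\infty$, so that $\binom NjM^j\sim\binom mj$.

Counting the labelings from Lemma 6.3 and their negatives, we get
$$\varphi_{a,b}(X)\ge\tfrac12(\varphi_{a,b}+\varphi_{b,a})-o(1)=\varphi_{a,b}-o(1).$$
Lemma 6.4 for $j<n$, and Theorem 3.1 for $j=n$, give
$$\sum_{a+b=j+1}\varphi_{a,b}(X)\le\sum_{a+b=j+1}\varphi_{a,b}+o(1).$$
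Together these force $\varphi_{a,b}(X)\to\varphi_{a,b}$ for every $(a,b)$. ∎

## 7. Conclusion

On a fixed point set, SVMs with at most $k$ support vectors realize no more labelings than hyperplanes do in $\mathbb R^{k-1}$, whatever kernel is used. This yields a description of typical Radon configurations that needs no distribution on the points. For $m\ge3(n+1)$ there are nearly $n+1$ support vectors. They are split evenly when $m$ is subexponential in $n$, and can be split in any prescribed way when $m$ is large enough. These conclusions concern uniformly random separable labelings. They do not describe the two Gaussian clusters simulated in [1], where labels depend strongly on location.

Three questions remain open.

**Question 7.1.** Is $\sqrt{n\log m}$ the correct order of the imbalance in Theorem 5.4? An imbalance proportional to $n$ with constant probability requires $m$ to be exponential in $n$ when $m\ge3(n+1)$, but the sets of Section 6 are far larger.

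**Question 7.2.** Which ratios $m/n$ force an even split? Example 4.5 shows that $m=n+1$ does not, and Theorem 5.4 shows that $m=3(n+1)$ does. Is the threshold Cover's capacity $m=2n$?

**Question 7.3.** Theorem 6.1 is asymptotic. For given $m$ and $n$, which arrays of counts occur exactly, and which point sets attain equality in Theorem 4.3?
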